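\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Error Bounds for Consensus-Based Stochastic Control\\ with Monte Carlo Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Momentum consensus-based optimization (M-CBO) trains a control policy with $D$ parameters by moving $N$ agents in batches of size $M$. Each agent is weighted at inverse temperature $\beta$ by the average cost of $K$ independent rollouts. We show that the long-run mean square error of this iteration, truncated at one, is at least of order
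\[
\min\Big\{1,\ \delta^2+\frac{D}{NK\delta}\Big\},\qquad
\delta=\min\Big\{\frac{\beta}{K},\sqrt{\frac{\log M}{K}}\Big\}.
\]
The bound holds for $M\ge3$ and small $\delta$, on every problem with a smooth, light-tailed cost distribution whose variance is not stationary at the optimal policy. For Gaussian costs it holds for all $\delta$. We assume a small time step $h$, exploration noise that vanishes but is not square summable, and either a full batch or overdamped momentum. For single-well costs we prove a matching upper bound when $hM\le1$ or $\beta^2\le K$. In this setting the best error that can be reached with $R=NK\ge D$ rollouts per iteration is of order $(D/R)^{2/3}$, however long the method runs. Batches of two agents do better and achieve $(D/R)^{4/5}$.

\section{Introduction}

High-dimensional stochastic control problems are often solved by optimizing a parameterized policy on simulated trajectories. Monte Carlo estimates of the policy gradient can have a large variance. For this reason Lyu and Chen~\cite{LC} proposed M-CBO, a momentum variant of consensus-based optimization (CBO)~\cite{PTTM} that uses only estimates of the cost. Their convergence theorem states that any accuracy is reached once $\beta$ is large enough. It concerns the mean-field dynamics with the \emph{exact} expected cost. The implemented method uses finitely many agents and a few dozen rollouts per evaluation, and its accuracy is reported to be sensitive to the number of rollouts. We ask how much of the guarantee survives this sampling.

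Most of the theory of CBO also assumes exact evaluations. This includes global convergence in the mean-field limit~\cite{FKR}, consensus under the random batches introduced in~\cite{CJLZ} and analyzed in~\cite{KHJK}, and recent long-time results for additive noise~\cite{BDP,FHKM}. In particular, Bianchi, Dragomir and Priser~\cite{BDP} bound the long-time error of a clipped first-order scheme with finitely many agents from above, with constants that depend on the temperature.

The closest work on inexact evaluations is that of Bellavia and Malaspina~\cite{BM}. They treat the evaluation error as a perturbation of the consensus point. For Gaussian errors, their estimate of this perturbation is of order $\beta\sqrt{\log N/K}$ times the diameter of the swarm, in our notation. A decentralized scheme with a noisy oracle is analyzed in~\cite{BFMR}, and sample-average approximations in~\cite{BH}. These papers give sufficient conditions for accuracy. We know of no earlier lower bound for CBO in terms of the number of rollouts, and of no two-sided bound.

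In this work we determine the order of the long-run error of the discrete, finite-agent M-CBO iteration, under the conditions listed in the abstract. The constants do not depend on $N,M,K,\beta$, the dimension, the initialization or the noise schedule. The error has two parts. The weights favor policies whose cost has a larger variance, and this displaces the swarm by a distance of order $\delta$. The center of the swarm also fluctuates, and the restoring force has strength $K\delta$, so it stops growing at $\beta=\sqrt{K\log M}$. Reducing the exploration noise slows down both effects and the descent by the same factor, and therefore removes neither error. The lower bound holds on each problem that satisfies the assumptions, and not only on a worst case.

These mechanisms have precedents. Exponential weighting is known to be risk seeking in control~\cite{Lev}, and the optimism of the best of several noisy scores is studied in~\cite{VBM}. The balance between selection and random drift is classical in population genetics~\cite{Lan}, and residual errors under noise are familiar for evolution strategies~\cite{Arn}. CBO is related to gradient descent in~\cite{RKGF}. The two branches of $\delta$ correspond to the two phases of the random energy model~\cite{Der}. Our main technical contribution is a two-sided estimate of the drift that is uniform across both phases and does not require Gaussian costs.

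\section{Problem Formulation}

Let $\alpha(t,x;\theta)$ be a policy with parameter $\theta\in\R^D$. One rollout of the controlled process on the horizon $[0,1]$ produces the random cost
\[
Y=\int_0^1 f(t,x_t,\alpha_t)\,dt+g(x_1).
\]
We denote its mean by $\J(\theta)$ and its variance by $s^2(\theta)$. The aim is to minimize $\J$. A model-free method sees the problem only through the law of $Y$, so we state our hypotheses in terms of this law.

\begin{assumption}\label{as:problem}
There is a constant $L$ such that the following hold for all $\theta$.
\begin{enumerate}
\item The cost $Y$ has a density $p_\theta\le L$, and $\E e^{|Y-\J(\theta)|}\le2$.
\item The map $\theta\mapsto p_\theta\in L^1(\R)$ is $C^2$ with bounded first and second derivatives. The score $S=\nabla_\theta p_\theta(Y)/p_\theta(Y)$ satisfies $\E|e\cdot S|^4\le L$ for every unit vector $e$.
\item The gradient $\nabla\J$ is $L$-Lipschitz, and $\J$ attains its minimum at $\tilde\theta$.
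\end{enumerate}
\end{assumption}

The exponential moment expresses uniformly sub-exponential tails in a suitable unit of cost. Put $X=\J(\theta)-Y$. Differentiating truncated moments and removing the truncation by the Cauchy--Schwarz inequality, we see that $s^2$ is $C^1$ and that
\begin{equation}\label{eq:score}
\E S=0,\qquad \nabla\J=-\E[XS],\qquad \nabla s^2=\E[X^2S].
\end{equation}

The lower bound uses one more condition: for some unit vector $e$ and some $\eta>0$,
\begin{equation}\label{eq:V}
e\cdot\nabla s^2(\theta)\ge\eta\qquad\text{whenever }|\theta-\tilde\theta|\le\eta.\tag{V}
\end{equation}
By continuity, this only says that $\nabla s^2(\tilde\theta)\neq0$. The upper bound uses the single-well condition
\begin{equation}\label{eq:W}
(\theta-\tilde\theta)\cdot\nabla\J(\theta)\ge\eta\min\{|\theta-\tilde\theta|^2,|\theta-\tilde\theta|\}\qquad\text{for all }\theta.\tag{W}
\end{equation}
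The analysis in~\cite{LC} assumes a conical minimum, which a differentiable cost cannot have. Here we treat the differentiable case.

\section{Policy Update with Sampled Costs}

\subsection{The M-CBO Iteration}

Fix integers $K\ge1$ and $M\ge2$, a multiple $N$ of $M$, and positive numbers $\beta,h,m,\gamma_1,\gamma_2$. Agent $i$ has a policy $\Theta^i_n\in\R^D$ and a momentum $\Omega_n^i\in\R^D$. At step $n$ the agents are partitioned uniformly at random into batches of size $M$. Each agent computes the average cost $\hat\J^i$ of $K$ fresh rollouts, independently of the others. With $B(i)$ the batch of agent $i$, set
\[
w_i=\frac{e^{-\beta\hat\J^i}}{\sum_{j\in B(i)}e^{-\beta\hat\J^j}},\qquad
\mathcal M_n^i=\sum_{j\in B(i)}w_j\Theta^j_n.
\]
The update is
\begin{equation}\label{eq:alg}
\begin{aligned}
\Theta^i_{n+1}&=\Theta^i_n+h\Omega^i_n-h\gamma_1(\Theta^i_n-\mathcal M^i_n)+\sigma_n\sqrt h\,\xi^i_{\theta,n},\\
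\Omega^i_{n+1}&=\Omega^i_n-h\gamma_2\Omega^i_n-hm(\Theta^i_n-\mathcal M^i_n)+\sigma_n\sqrt{hm}\,\xi^i_{\omega,n},
\end{aligned}
\end{equation}
where the $\xi$'s are independent standard Gaussian vectors. This is Algorithm~1 of~\cite{LC} with sampled costs. The factor $\sigma_n$ appears in both lines, as it does in the continuous-time model there.

\begin{assumption}\label{as:alg}
The parameters satisfy the following conditions.
\begin{enumerate}
\item Either $M=N$ (full batch) or $\gamma_2\ge\gamma_1+2\sqrt m$ (overdamped momentum).
\item We have $h\le h_0$, where $h_0>0$ is a small constant depending only on $m,\gamma_1,\gamma_2$.
\item The schedule $\sigma_n\ge0$ is deterministic, $\sigma_n\to0$, and $\tau_n:=\sum_{k<n}\sigma_k^2\to\infty$.
\item The initial policies and momenta have finite third moments.
\end{enumerate}
\end{assumption}

The schedule need not be monotone. If $\tau_n$ stays bounded, as it does for the exponential schedule of~\cite{LC}, the swarm travels only a bounded expected distance and fails from a distant start; see Remark~\ref{rem:summable}.

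\subsection{The Selection Field}

Let $W(\theta^1,\dots,\theta^M)=\E w_1$ be the expected weight of the first agent in a batch with the given policies. By Assumption~\ref{as:problem}, $W$ is $C^2$ with bounded derivatives. We call
\[
F(\theta)=M\,\nabla_{\theta^1}W(\theta,\dots,\theta)
\]
the \emph{selection field}. It points in the direction in which an agent should leave its batch in order to gain weight.

To compare $F$ with $-\nabla\J$, place the whole batch at $\theta$ and write $\vartheta=\beta/K$. Let $T_i$ be the sum of $X$ over the rollouts of agent $i$, so that $w_1=e^{\vartheta T_1}/\sum_{j\le M}e^{\vartheta T_j}$. By~\eqref{eq:score}, the residual score $\varphi=S+s^{-2}X\nabla\J$ satisfies $\E\varphi=\E[X\varphi]=0$. Let $\Sigma$ be the sum of $\varphi$ over the rollouts of agent~$1$. Differentiating the product density gives
\begin{equation}\label{eq:F}
F=-a\,\nabla\J+b,\qquad a=s^{-2}M\,\E[w_1T_1],\qquad b=M\,\E[w_1\Sigma].
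\end{equation}

\section{Error Analysis}\label{sec:analysis}

Throughout, the positive constants $c,C,\delta_0$ depend only on $L,\eta,m,\gamma_1,\gamma_2$, and
\[
\delta=\min\Big\{\frac\beta K,\sqrt{\frac{\log M}{K}}\Big\}.
\]
We first determine the sizes of the two terms in~\eqref{eq:F}.

\begin{theorem}\label{thm:field}
Let Assumption~\ref{as:problem} hold and let $\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] For all $\theta$, we have $cK\delta\le a(\theta)\le CK\delta$ and $|b(\theta)|\le CK\delta^2$.
\item[(ii)] If $M\ge3$ and~\eqref{eq:V} holds, then $e\cdot b(\theta)\ge cK\delta^2$ whenever $|\theta-\tilde\theta|\le c$.
\item[(iii)] If $M=2$ and $\delta=\beta/K$, then $|b(\theta)|\le CK\delta^3$ for all $\theta$.
\end{enumerate}
If every $p_\theta$ is Gaussian, then (i) and (ii) hold for all $\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:field}.
\end{proof}

Next we show that $F$ drives the swarm. A bar denotes the average over the agents. We follow the center
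\[
z_n=\bar\Theta_n+\bar\Omega_n/\gamma_2 .
\]
Let $\chi(\theta)=M^2\E w_1^2-1\in[0,M]$, computed for a batch placed at $\theta$.

\begin{theorem}\label{thm:avg}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} hold. There are functions $\kappa,\mathcal D$ on $\R^D$ with
\[
c\le\kappa\le C,\qquad \frac cN\le\mathcal D\le C\,\frac{1+h\chi}N,
\]
such that the operator $\mathcal L\phi=\kappa F\cdot\nabla\phi+\mathcal D\,\Delta\phi$ has the following property. For every $\phi\in C^3(\R^D)$ with bounded derivatives of orders one to three,
\[
\E\phi(z_n)-\E\phi(z_0)=h\sum_{k<n}\sigma_k^2\,\E\mathcal L\phi(z_k)+o(\tau_n)\qquad\text{as }n\to\infty .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Thus $\tau_n$ is the natural clock of the iteration. We measure accuracy by twice the energy of~\cite{LC}, truncated at one and averaged along this clock:
\[
E_k=\frac1N\sum_{i=1}^N\big(|\Theta_k^i-\tilde\theta|^2+m^{-1}|\Omega_k^i|^2\big),\qquad
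\mathcal E_n=\frac1{\tau_n}\sum_{k<n}\sigma_k^2\,\E\min\{E_k,1\}.
\]
Any lower bound on $\liminf\mathcal E_n$ is also a lower bound on $\limsup\E E_n$. Our main result is the following.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} and condition~\eqref{eq:V} hold, and let $M\ge3$. Suppose that $\delta\le\delta_0$, or that every $p_\theta$ is Gaussian. Then
\[
\liminf_{n\to\infty}\mathcal E_n\ \ge\ c\min\Big\{1,\ \delta^2+\frac D{NK\delta}\Big\}\ \ge\ c\min\Big\{1,\Big(\frac D{NK}\Big)^{2/3}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

Finally, the first inequality cannot be improved.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} and condition~\eqref{eq:W} hold, and let $\delta\le\delta_0$. Suppose that $hM\le1$ or $\beta^2\le K$. Then
\[
\limsup_{n\to\infty}\mathcal E_n\ \le\ C\min\Big\{1,\ \delta^2+\frac D{NK\delta}\Big\}.
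\]
If $M=2$ and $\delta=\beta/K$, then $\delta^2$ may be replaced by $\delta^4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\section{An Example and the Choice of Parameters}

\subsection*{A Problem with Controlled Volatility}
Take actions $\alpha\in\R^D$, a scalar state with $x_0=0$, and
\[
dx_t=\tfrac18\big(3+\sin\alpha_{t,1}\big)\,dW_t,\qquad f=\sqrt{1+|\alpha|^2},\qquad g(x)=x,
\]
where $W_t$ is a Brownian motion. The state is a martingale, so $\alpha\equiv0$ is optimal among all adapted controls. For the policies $\alpha\equiv\theta$, the cost is Gaussian with
\[
\J(\theta)=\sqrt{1+|\theta|^2},\qquad s(\theta)=\tfrac18(3+\sin\theta_1)\in[\tfrac14,\tfrac12].
\]
Assumption~\ref{as:problem}, \eqref{eq:V} and~\eqref{eq:W} hold with $L$ and $\eta$ independent of $D$. On this convex problem, Theorem~\ref{thm:lower} therefore applies to every choice of $N,K,\beta$ and $M\ge3$ under Assumption~\ref{as:alg}. The statements below hold for this example. They also hold for any other problem satisfying Assumption~\ref{as:problem}, \eqref{eq:V} and~\eqref{eq:W}, in the range $\delta\le\delta_0$.

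\subsection*{Large Inverse Temperature}
For $M\ge3$ and $\beta\ge\sqrt{K\log M}$, the lower bound is
\[
c\min\Big\{1,\ \frac{\log M}{K}+\frac{D}{N\sqrt{K\log M}}\Big\}.
\]
It no longer depends on $\beta$. Adding agents does not reduce the first term, and with a full batch it increases that term. Hence the conclusion that every large $\beta$ yields a prescribed accuracy does not extend to a fixed number of rollouts.

\subsection*{The Optimal Budget}
For $M\ge3$ and small $\epsilon$, an error of at most $\epsilon^2$ forces $\delta\le C\epsilon$. It therefore requires
\[
K\ge c\min\Big\{\frac\beta\epsilon,\frac{\log M}{\epsilon^2}\Big\}\qquad\text{and}\qquad NK\ge c\,\frac D{\epsilon^3}.
\]
Conversely, suppose that $NK\ge CD$ and $KD^2\le N^2$, and take $\beta=K(D/(NK))^{1/3}$. Then $\beta^2\le K$ and $\delta=\beta/K$, so Theorem~\ref{thm:upper} gives an error of at most $C(D/(NK))^{2/3}$. The exponent $2/3$ is thus exact. The value of $\beta$ that attains it \emph{decreases} with the number of agents.

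\subsection*{Necessity of Two Hypotheses}
With $M=2$, $K=1$ and $\beta=(D/N)^{1/5}$, Theorem~\ref{thm:upper} gives an error of at most $C(D/N)^{4/5}$. So Theorem~\ref{thm:lower} fails for pairs. It also fails without~\eqref{eq:V}. For Gaussian costs of constant variance we have $b=0$, and~\eqref{eq:upper} below then contains no bias term.

\section{Conclusion}

Under the hypotheses of Theorems~\ref{thm:lower} and~\ref{thm:upper}, we have found the order of the long-run error of M-CBO in all of $N,M,K,\beta$ and $D$. The method never estimates a gradient, but the variance of the rollouts returns as a bias that further iterations do not remove. Our results concern fixed parameters and independent rollouts. They do not cover common random numbers, averaging of the iterates, the adaptive variant Adam-CBO, or mini-batches with weakly damped momentum.

\appendix

\section{Estimates for the Selection Field}\label{app:field}

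Fix $\theta$ and a unit vector $e$. In this appendix $\varphi$ and $\Sigma$ denote the scalars $e\cdot\varphi$ and $e\cdot\Sigma$, and $T=T_1$. Thus $\E\varphi=\E[X\varphi]=0$ and $\E\varphi^4\le C$. Here we used that the density bound gives $s^2\ge c$. Put
\[
\mu=\E[X^2\varphi],\qquad \ell(u)=\log\E e^{uX},\qquad \bar p(t)=\Prob(T\ge t),\qquad q(t)=\E[w_1\mid T=t].
\]
We have $0\le\ell(u)\le Cu^2$ for $|u|\le\frac12$. The function $q$ increases continuously from $0$ to $1$. Hence, for any integrable function $V$ of the rollouts of agent~$1$,
\begin{equation}\label{eq:layer}
\E[w_1V]=\int\E[V\one_{T\ge t}]\,dq(t),\qquad\text{and in particular}\qquad\int\bar p\,dq=\frac1M .
\end{equation}

We use three standard facts. Let $\Phi$ be the standard normal distribution function.
\begin{itemize}
\item The Berry--Esseen theorem~\cite[Ch.~XVI]{Fel}: for a sum $T$ of $K$ independent copies of a centered $X$ with variance $s^2$, we have $\sup_y|\Prob(T\le ys\sqrt K)-\Phi(y)|\le3\E|X|^3/(s^3\sqrt K)$.
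\item Association~\cite{EPW}: bounded, nonnegative, coordinatewise nonincreasing functions $f_i$ of independent random variables satisfy $\E\prod f_i\ge\prod\E f_i$.
\item The entropy inequality, which follows from Jensen's inequality: if $V\ge0$ and $\E V=1$, then
\begin{equation}\label{eq:entropy}
\E[VT]\le v^{-1}\E[V\log V]+CKv\qquad(0<v\le\tfrac12).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:taylor}
Let $\vartheta\le\frac18$. Then $M\E[w_1T]\le CK\vartheta$ and
\[
M\E[w_1\Sigma]=K\vartheta^2\Big(\frac\mu2\,\pi_3+O(\vartheta)\Big),\qquad
\pi_3=\E\sum_{i,j,k\ \mathrm{distinct}}w_iw_jw_k\in[0,1],
\]
where the implied constant depends only on $L$. For $M=2$ we have $\pi_3=0$. For $M\ge3$ we have
\[
\pi_3\ge\tfrac29\big(1+3e^{C_1K\vartheta^2}/M\big)^{-3}
\]
with an absolute constant $C_1\ge1$.
\end{lemma}
\begin{proof}
Differentiating the weight gives $|q^{(k)}|\le\vartheta^kq$ for $k\le3$, and so $q(t+x)\le e^{\vartheta|x|}q(t)$. Write $T=T'+X$, where $X$ comes from the last rollout. Since $\E e^{-|X|}\ge\frac12$, we have $\E q(T')\le2\E q(T)=2/M$. Therefore
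\[
\E[w_1T]=K\,\E\big[X\big(q(T'+X)-q(T')\big)\big]\le CK\vartheta/M.
\]
In the Taylor expansion of $\E[\varphi\,q(T'+X)]$ the terms of order zero and one vanish. Hence
\[
\E[w_1\Sigma]=K\Big(\frac\mu2\E q''(T')+O(\vartheta^3/M)\Big)=K\Big(\frac\mu2\E q''(T)+O(\vartheta^3/M)\Big).
\]
Moreover $M\E q''(T)=\vartheta^2\,\E\sum_i(w_i-3w_i^2+2w_i^3)=\vartheta^2\pi_3$.

For the last claim put $U_i=e^{\vartheta T_i-K\ell(\vartheta)}$, so that $\E U_i=1$ and $\E U_i^2\le e^{C_1K\vartheta^2}$. Jensen's inequality under the probability measure $U_1U_2U_3\,d\Prob$ gives
\[
\E[w_1w_2w_3]\ge(3\E U_1^2+M-3)^{-3}.
\]
Multiply by $M(M-1)(M-2)\ge\frac29M^3$.
\end{proof}

\begin{lemma}\label{lem:gain}
If $\delta\le\frac18$, then $cK\delta\le M\E[w_1T]\le CK\delta$.
\end{lemma}
\begin{proof}
If $\delta=\vartheta$, the upper bound is in Lemma~\ref{lem:taylor}. Otherwise apply~\eqref{eq:entropy} with $V=Mw_1\le M$ and $v=\delta$.

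For the lower bound let $\Psi(v)=\E\log\big(\frac1M\sum_ie^{vT_i}\big)$. This function is convex and $\Psi(0)=0$. Hence
\[
M\E[w_1T]=\Psi'(\vartheta)\ge\Psi(v)/v\qquad(0<v\le\vartheta).
\]
Let $d=\min\{\lfloor\log_2M\rfloor,K\}$, so that $K\delta^2\le2d$. Averaging over subsets of size $2^d$ and using the concavity of the logarithm, we get $\Psi(v)\ge\E\log Z$, where $Z=2^{-d}\sum_{i\le2^d}e^{vT_i}$.

Write $K=K_1+\dots+K_d$ with integers $1\le K_l\le2K/d$, so that $K_l\delta^2\le4$. Let $A_{l,0}$ and $A_{l,1}$ be sums of $K_l$ copies of $X$, all independent. For $\iota\in\{0,1\}^d$, the variable $T'_\iota=\sum_lA_{l,\iota_l}$ has the law of $T$. Put
\[
Z'=2^{-d}\sum_\iota e^{vT'_\iota}=\prod_l\tfrac12\big(e^{vA_{l,0}}+e^{vA_{l,1}}\big).
\]
Association gives $\E e^{-yZ'}\ge\E e^{-yZ}$ for all $y>0$. Since $\log x=\int_0^\infty(e^{-y}-e^{-yx})\,dy/y$, it follows that $\E\log Z\ge\E\log Z'$. Using $\log\cosh x\ge x^2/2-x^4/12$, we obtain
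\[
\Psi(v)\ge\sum_l\E\log\cosh\frac{v(A_{l,0}-A_{l,1})}2\ge\sum_l\Big(\frac{s^2v^2K_l}4-Cv^4K_l^2\Big).
\]
If $v$ is a small constant multiple of $\delta$, the right side is at least $s^2v^2K/8$.
\end{proof}

For large $\beta$ the weights are nearly indicator functions, and a Taylor expansion is too crude. The next two lemmas treat indicator functions directly.

\begin{lemma}\label{lem:fourier}
Consider pairs $(X,\varphi)$ with $\E X=\E\varphi=\E[X\varphi]=0$ for which $\E X^6$, $\E\varphi^2$ and the $L^2$ norm of the density of $X$ are at most a given constant. Let $(T,\Sigma)$ be the sum of $K$ independent copies. Then $s^2=\E X^2$ is bounded below, and
\[
\E\big[\Sigma\one_{T\ge ys\sqrt K}\big]=\frac{\E[X^2\varphi]}{2s^2}\,y\,\Phi'(y)+o(1)\qquad\text{as }K\to\infty,
\]
uniformly in $y$ and in the pair. In particular, the left side is bounded uniformly in $K$, $y$ and the pair.
\end{lemma}
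\begin{proof}
Let $\hat p(v)=\E e^{ivX}$, and write $|\hat p(v)|=\E\cos(vX-\alpha)$ for a suitable phase $\alpha$. Choose $r$ with $\Prob(|X|>r)\le\frac14$. The set of $x\in[-r,r]$ for which $vx-\alpha$ is within $\epsilon\min\{|v|,1\}$ of $2\pi\mathbb Z$ has measure at most $C\epsilon$. By the $L^2$ bound, it has probability at most $\frac14$ when $\epsilon$ is a small constant. Hence
\[
|\hat p(v)|\le e^{-c\min\{v^2,1\}},
\]
and letting $v\to0$ gives $s^2\ge c$.

The function $y\mapsto\E[\Sigma\one_{T\ge ys\sqrt K}]$ is continuous and integrable. Its Fourier transform at $\xi$ is
\[
\frac K{i\xi}\,\E[\varphi e^{ivX}]\,\hat p(v)^{K-1},\qquad v=\frac{\xi}{s\sqrt K}.
\]
By orthogonality, $\E[\varphi e^{ivX}]=-\frac12v^2\E[X^2\varphi]+O(|v|^3)$. On $|v|\le1$ the transform is therefore dominated by $C|\xi|e^{-c\xi^2}$. On bounded sets of $\xi$, it differs by $o(1)$ from $\frac{\E[X^2\varphi]}{2s^2}\,i\xi e^{-\xi^2/2}$, which is the transform of the claimed main term. The integral of its modulus over $|v|>1$ is at most $CKe^{-c(K-3)}\|\hat p\|_2^2=o(1)$. Fourier inversion proves the expansion. For bounded $K$, boundedness follows from $\E|\Sigma|\le C\sqrt K$.
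\end{proof}

\begin{lemma}\label{lem:tail}
For every $t$, with $\bar p=\bar p(t)$,
\[
\big|\E[\Sigma\one_{T\ge t}]\big|\le C\bar p\log(e/\bar p)+Ce^{-cK}.
\]
If $\mu\ge\eta/2$, then also
\[
\E[\Sigma\one_{T\ge t}]\ge c\,\bar p\log(1/\bar p)-C\bar p-Ce^{-cK}.
\]
\end{lemma}
\begin{proof}
We use exponential tilting, as in~\cite{BR}. For $0\le u\le\frac18$, let $\Prob_u$ be the law under which each rollout is reweighted by $e^{uX-\ell(u)}$. By Assumption~\ref{as:problem} and the Cauchy--Schwarz inequality, $\E_uX^6$, $\E_u\varphi^2$ and the $L^2$ norm of the tilted density are bounded. Hence $c\le\ell''(u)\le C$ and
\[
cu^2\le u\ell'(u)-\ell(u)\le Cu^2.
\]
Let $u_0$ be a small constant and $K_0$ a large one. For $K\le K_0$, both claims hold after enlarging the term $Ce^{-cK}$. So let $K>K_0$.

\textbf{Case $t\le0$.} The Berry--Esseen theorem gives $\bar p\ge\frac14$, and both claims follow from Lemma~\ref{lem:fourier}.

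\textbf{Case $t\ge K\ell'(u_0)$.} Chernoff's bound gives $\bar p\le e^{-cK}$. Both $\bar p\log(1/\bar p)$ and $|\E[\Sigma\one_{T\ge t}]|\le C\sqrt{K\bar p}$ are then exponentially small in $K$.

\textbf{Case $t=K\ell'(u)$ with $0<u<u_0$.} Put $\tilde T=T-t$, $\lambda=e^{K\ell(u)-ut}$ and $G(y)=e^{-uy}\one_{y\ge0}$. Then
\[
\E[V\one_{T\ge t}]=\lambda\,\E_u[V\,G(\tilde T)]
\]
for every integrable $V$. Let $x=\min\{1/u,\sqrt K\}$. The Berry--Esseen theorem gives $\Prob_u(0\le\tilde T\le x)\ge(cx-C)/\sqrt K$, with constants independent of $u_0$ and $K_0$. By the choice of $u_0$ and $K_0$, this is at least $cx/(2\sqrt K)$. Therefore
\begin{equation}\label{eq:br}
\frac{c\lambda}{1+u\sqrt K}\le\bar p\le\lambda,\qquad cKu^2\le\log\frac1{\bar p}\le C(1+Ku^2).
\end{equation}

Decompose $\varphi=\alpha_0+\alpha_1(X-\ell'(u))+\tilde\varphi$ orthogonally in $L^2(\Prob_u)$. Expanding $e^{uX}$ and using $\E\varphi=\E[X\varphi]=0$, we find
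\[
\alpha_0=\tfrac12\mu u^2+O(u^3),\qquad\alpha_1=O(u).
\]
Summing over the rollouts gives $\Sigma=K\alpha_0+\alpha_1\tilde T+\tilde\Sigma$. We have $0\le u\tilde T\,G(\tilde T)\le1$. The function $G$ has total variation $2$, so Lemma~\ref{lem:fourier} applied under $\Prob_u$ gives $|\E_u[\tilde\Sigma\,G(\tilde T)]|\le C$. Consequently
\[
\E[\Sigma\one_{T\ge t}]=K\alpha_0\bar p+O(\lambda)=\bar p\,\Big(Ku^2\big(\tfrac\mu2+O(u)\big)+O(1+u\sqrt K)\Big).
\]
Both claims now follow from~\eqref{eq:br}, once $u_0$ is small in terms of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
\textbf{Step 1 (Parts (i) and (iii)).} The bounds on $a$ are Lemma~\ref{lem:gain}. If $\delta=\vartheta$, the bounds on $b$ in (i) and (iii) follow from Lemma~\ref{lem:taylor}. Otherwise $\log M=K\delta^2$. Then~\eqref{eq:layer}, Lemma~\ref{lem:tail} and the concavity of $x\log(e/x)$ give
\[
|e\cdot b|\le C(1+\log M)+CMe^{-cK}\le CK\delta^2,
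\]
provided that $\delta_0$ is small. The unit vector was arbitrary.

\textbf{Step 2 (Part (ii)).} Take the unit vector from~\eqref{eq:V}. By~\eqref{eq:score},
\[
\mu=e\cdot\nabla s^2+s^{-2}\,\E[X^3]\;e\cdot\nabla\J\ge\eta/2\qquad\text{for }|\theta-\tilde\theta|\le c.
\]
Suppose that (ii) is false. Then there is a sequence of laws satisfying our bounds with $\mu\ge\eta/2$, and of parameters with $M\ge3$, along which
\[
\delta\to0\qquad\text{and}\qquad\limsup\frac{e\cdot b}{K\delta^2}\le0.
\]
We pass to subsequences freely.

Suppose first that $e^{C_1K\vartheta^2}/M$ stays bounded. Then $K\vartheta^2=O(\log M)$, so $\vartheta=O(\delta)\to0$. By Lemma~\ref{lem:taylor}, $e\cdot b/(K\vartheta^2)$ is eventually bounded below by a positive number. Since $\vartheta\ge\delta$, this is a contradiction.

We may therefore assume that $C_1K\vartheta^2-\log M\to\infty$. Then $K\vartheta^2\to\infty$ and $\log M\le C_1K\delta^2=o(K)$. In particular $K\to\infty$.

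Suppose that $M\to\infty$, so that $K\delta^2\to\infty$. Put $I=M\int\bar p\log(1/\bar p)\,dq$. Apply~\eqref{eq:entropy} with $V=\one_{T\ge t}/\bar p(t)$ and integrate against the probability measure $M\bar p\,dq$. Together with Lemma~\ref{lem:gain}, this yields
\[
cK\delta\le M\E[w_1T]\le I/v+CKv .
\]
Taking $v$ to be a small multiple of $\delta$ gives $I\ge cK\delta^2$. By~\eqref{eq:layer} and Lemma~\ref{lem:tail},
\[
e\cdot b\ge cI-C-CMe^{-cK}\ge cK\delta^2-C-o(1),
\]
which is again a contradiction.

It remains to treat constant $M$. Since $\vartheta\sqrt K\to\infty$, the Berry--Esseen theorem gives $q(ys\sqrt K)\to\Phi(y)^{M-1}$ for every $y$. By~\eqref{eq:layer} and Lemma~\ref{lem:fourier},
\[
e\cdot b=\frac{\mu}{2s^2}\,M(M-1)\int y\,\Phi'(y)^2\,\Phi(y)^{M-2}\,dy+o(1).
\]
Pairing $y$ with $-y$ shows that the integral is positive for $M\ge3$. Since $K\delta^2\le\log M$, this is the final contradiction.

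\textbf{Step 3 (Gaussian costs).} Write $T_i=s\sqrt K\,G_i$ with $G_i$ standard normal. We have $\varphi=(X^2/s^2-1)\,e\cdot\nabla s/s$. Conditioning on $G_1,\dots,G_M$ gives
\[
a=\frac{\sqrt K}s\,M\E[w_1G_1],\qquad b=M\E[w_1(G_1^2-1)]\,\frac{\nabla s}s.
\]
As functions of the $G_i$, the weights depend on $(K,\beta)$ only through $\beta/\sqrt K$. Replacing $(K,\beta)$ by $(j^2K,j\beta)$ therefore leaves $a/(K\delta)$ and $b/(K\delta^2)$ unchanged, and it divides $\delta$ by $j$. Choose the integer $j$ so large that $\delta/j\le\delta_0$.
\end{proof}

\section{Averaging of the Swarm}\label{app:avg}

In this appendix the implied constants in $O(\cdot)$ may depend on the problem and on all parameters, but not on $n$. The constants $c,C$ keep their meaning from Section~\ref{sec:analysis}. We write $\E_n$ for the expectation conditional on the history before step $n$, and we let $2\times2$ matrices act blockwise on $(\R^D)^2$. Put
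\[
u^i=\Theta^i-\bar\Theta,\qquad\zeta^i=(u^i,\Omega^i-\bar\Omega),\qquad
\Gamma=\frac1N\sum_iu^i(u^i)^\top,\qquad\Lambda=\max_i\big(|u^i|+|\Omega^i|\big).
\]

Let $P$ be the stochastic $N\times N$ matrix with entries $P_{ij}=w_j\one_{j\in B(i)}$. Let $H$ be the orthogonal projection of $\R^N$ onto the vectors with sum zero. Define
\[
\varrho=\frac{N-M}{M(N-1)}\in[0,\tfrac12],\quad \tilde P=H(P-\varrho I)H,\quad
A=\begin{pmatrix}-\gamma_1(1-\varrho)&1\\-m(1-\varrho)&-\gamma_2\end{pmatrix},\quad
\mathsf g=\begin{pmatrix}\gamma_1\\m\end{pmatrix}.
\]
With $\bar\gamma=\gamma_1+m/\gamma_2$ and $y_n=\frac1N\sum_j(Mw_j-1)u_n^j$, the update~\eqref{eq:alg} gives
\begin{align}
\zeta^i_{n+1}&=(I+hA)\zeta^i_n+h\,\mathsf g\,(\tilde Pu_n)^i+\sigma_n\sqrt h\,\tilde\xi_n^i,\label{eq:zeta}\\
z_{n+1}&=z_n+h\bar\gamma\,y_n+\sigma_n\sqrt h\,\hat\xi_n .\label{eq:z}
\end{align}
Here $\tilde\xi^i_n$ and $\hat\xi_n$ are centered Gaussian vectors, independent of $P$ and of the past. Their covariances are $(1-\frac1N)\operatorname{diag}(1,m)\otimes I_D$ and $\frac1N(1+m/\gamma_2^2)I_D$, respectively.

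The matrix $A$ has negative trace and positive determinant, and it ranges over a compact set. For $h\le h_0$ we thus have $\|(I+hA)^k\|\le Ce^{-chk}$.

We first show that the swarm contracts. For mini-batches we adapt the ergodicity-coefficient argument of~\cite{KHJK} to include the momentum.

\begin{lemma}\label{lem:consensus}
Let Assumption~\ref{as:alg} hold, except possibly for the condition $\tau_n\to\infty$. Then $\E\Lambda_n^3\to0$, and
\[
\sum_{k<n}\E\Lambda_k^r=O\Big(1+\sum_{k<n}\sigma_k^r\Big)\qquad(r=2,3).
\]
The implied constant depends on the initial data only through $\E\Lambda_0^3$.
\end{lemma}
\begin{proof}
By Young's convolution inequality, it suffices to find $\lambda<1$ such that
\begin{equation}\label{eq:conv}
\|\Lambda_n\|_{L^3}=O\Big(\lambda^n\|\Lambda_0\|_{L^3}+\sum_{k<n}\lambda^{n-k}\sigma_k\Big).
\end{equation}
If $M=N$, then $\tilde P=0$ and~\eqref{eq:zeta} is a stable linear recursion. In addition, $\bar\Omega_{n+1}$ equals $(1-h\gamma_2)\bar\Omega_n+hmy_n$ plus noise, and $|y_n|\le\max_i|u_n^i|$. This gives~\eqref{eq:conv}.

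Now let $\gamma_2\ge\gamma_1+2\sqrt m$, and put $\Xi^i=\Theta^i+\Omega^i/\sqrt m$. Apart from the noise, one step is
\begin{align*}
\Theta^i&\mapsto\big(1-h(\gamma_1+\sqrt m)\big)\Theta^i+h\sqrt m\,\Xi^i+h\gamma_1\mathcal M^i,\\
\Xi^i&\mapsto\big(1-h(\gamma_2-\sqrt m)\big)\Xi^i+h(\gamma_2-\gamma_1-2\sqrt m)\Theta^i+h(\gamma_1+\sqrt m)\mathcal M^i .
\end{align*}
For small $h$, this multiplies the list of $2N$ points by a stochastic matrix whose diagonal entries are at least $\frac12$. All rows belonging to one batch dominate a common nonnegative row of mass $h\gamma_1$, whatever the weights are.

Let $\mathcal A$ be the event that every two agents share a batch at some step in $[n,n+N^2)$. It is independent of the past, and its probability is positive and does not depend on $n$. On $\mathcal A$, any two rows of the product of the $N^2$ matrices dominate a common nonnegative row of mass $\epsilon=2^{-N^2}h\gamma_1$. Stochastic matrices do not increase diameters. So the diameter $d_n$ of the $2N$ points satisfies
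\[
d_{n+N^2}\le(1-\epsilon\one_{\mathcal A})\,d_n+O\Big(\sum_{k=n}^{n+N^2-1}\sigma_k|\xi_k|\Big),
\]
where $\xi_k$ collects the Gaussian vectors of step $k$. For fewer steps the same bound holds with the factor $1$. Take $L^3$ norms and iterate. Since $d_n$ is comparable to $\Lambda_n$, this proves~\eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
We use a perturbed test function~\cite{Kus}. Call a term \emph{negligible} if it is $O(\Lambda_n^3+\sigma_n^3)$. By Lemma~\ref{lem:consensus} and $\sigma_n\to0$, the expectations of such terms sum to $o(\tau_n)$.

\textbf{Step 1 (Mean displacement).} The function $W$ equals $1/M$ on the diagonal and is symmetric in its last $M-1$ arguments. On the diagonal we therefore have $\nabla_{\theta^l}W=-\nabla_{\theta^1}W/(M-1)$ for $l\ge2$. A random batch partner of agent $j$ has mean offset $-u^j/(N-1)$. A Taylor expansion at $\bar\Theta_n=z_n+O(\Lambda_n)$ now gives
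\[
\E_n[Mw_j-1]=\frac N{N-1}F(z_n)\cdot u^j_n+O(\Lambda_n^2).
\]
Hence
\begin{equation}\label{eq:mean}
\E_ny_n=\frac N{N-1}\,\Gamma_nF(z_n)+O(\Lambda_n^3).
\end{equation}

\textbf{Step 2 (Quadratic terms).} If all rollouts of step $n$ are drawn at the policy $z_n$, the conditional law of $P$ changes by $O(\Lambda_n)$ in total variation. In the expectation of a quantity bounded by $O(\Lambda_n^2)$, this change is negligible.

After the change, the law of $P$ is invariant under relabeling the agents, and $\E\tr P=N/M$. It follows that $H(\E P)H=\varrho H$, and so
\begin{equation}\label{eq:frozen}
\E\tilde P=0,\qquad\E[\tilde P^\top\tilde P]=\upsilon(z_n)H
\end{equation}
for a scalar function $\upsilon$. In terms of the Frobenius norm, $(N-1)\upsilon\le\E\|HPH\|_F^2\le N$. Thus $0\le\upsilon\le2$.

The vector $((Mw_j-1)/N)_{j\le N}$ is then exchangeable. It has sum zero and expected squared norm $\chi(z_n)/N$. For the original step we conclude that
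\begin{equation}\label{eq:var}
\E_n[y_ny_n^\top]=\frac{\chi(z_n)}{N-1}\,\Gamma_n+O(\Lambda_n^3).
\end{equation}
The same total variation bound shows that $\upsilon$ and $\chi$ are Lipschitz.

\textbf{Step 3 (Averaging the covariance).} With $e_1=(1,0)^\top$, let
\[
\Pi=h\sum_{k\ge0}\big((I+hA)^k\big)^\top e_1e_1^\top(I+hA)^k .
\]
Then $\Pi-(I+hA)^\top\Pi(I+hA)=he_1e_1^\top$, $\|\Pi\|\le C$ and $\Pi_{11}\ge c$. We choose $h_0$ so small that $\iota:=1-h\upsilon\,\mathsf g^\top\Pi\mathsf g\ge\frac12$. The function
\[
\omega=\Big(1-\frac1N\Big)\frac{\Pi_{11}+m\Pi_{22}}{\iota}
\]
then lies in $[c,C]$.

For a $D\times D$ matrix $G$, put $Q_n(G)=\frac1N\sum_i(\zeta_n^i)^\top(\Pi\otimes G)\zeta_n^i$. By~\eqref{eq:zeta} and~\eqref{eq:frozen},
\[
\E_nQ_{n+1}(G)-Q_n(G)=h\,\iota(z_n)\Big(\sigma_n^2\,\omega(z_n)\tr G-\tr(G\Gamma_n)\Big)+O(\|G\|\Lambda_n^3).
\]
Now let $G(\cdot)$ be a bounded Lipschitz matrix function, and apply this identity to $(G/\iota)(z_n)$. Replacing $z_n$ by $z_{n+1}$ inside $Q_{n+1}$ costs $O(\E_n[|z_{n+1}-z_n|\Lambda_{n+1}^2])$, which is negligible. The expectations then telescope, and the boundary terms are bounded. We obtain
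\begin{equation}\label{eq:cov}
\sum_{k<n}\E\tr\big(G(z_k)\Gamma_k\big)=\sum_{k<n}\sigma_k^2\,\E\big[\omega(z_k)\tr G(z_k)\big]+o(\tau_n).
\end{equation}

\textbf{Step 4 (The generator).} By Taylor's formula, \eqref{eq:z}, \eqref{eq:mean} and~\eqref{eq:var}, we have up to a negligible term
\[
\E_n\phi(z_{n+1})-\phi(z_n)=h\tr\big(G(z_n)\Gamma_n\big)+h\sigma_n^2\,\frac{1+m/\gamma_2^2}{2N}\,\Delta\phi(z_n),
\]
where
\[
G=\frac{\bar\gamma N}{N-1}F\,\nabla\phi^\top+\frac{h\bar\gamma^2\chi}{2(N-1)}\nabla^2\phi
\]
is bounded and Lipschitz. Summing and using~\eqref{eq:cov} proves the theorem with
\[
\kappa=\frac{\bar\gamma N\omega}{N-1},\qquad
\mathcal D=\frac{1+m/\gamma_2^2}{2N}+\frac{h\bar\gamma^2\chi\,\omega}{2(N-1)}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:summable}
Suppose instead that $\sum\sigma_n^2<\infty$. Since $W$ is Lipschitz, the increments in~\eqref{eq:z} have conditional mean $O(\Lambda_n^2)$ and conditional variance $O(\Lambda_n^2+\sigma_n^2)$. By Lemma~\ref{lem:consensus}, $\sup_n\E|z_n-z_0|$ is then bounded by a constant that is unchanged when the initial swarm is translated.
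\end{remark}

\section{Bounds on the Long-Run Error}\label{app:error}

Translate so that $\tilde\theta=0$, and put
\[
\psi(z)=\min\{|z|^2,1\},\qquad\phi_0(z)=\sqrt{1+|z|^2},\qquad
\nu_n=\frac1{\tau_n}\sum_{k<n}\sigma_k^2\operatorname{Law}(z_k).
\]
We have $\big|\sqrt{E_k}-|z_k|\big|\le C\Lambda_k$, so Lemma~\ref{lem:consensus} gives $\mathcal E_n-\nu_n(\psi)\to0$. The gradient $\nabla\J$ is Lipschitz, vanishes at $0$, and is bounded by~\eqref{eq:score}. Together with a direct computation for $\phi_0$, this gives
\begin{equation}\label{eq:elem}
|\nabla\J|\le C\sqrt\psi,\qquad|\nabla\phi_0|\le\sqrt\psi,\qquad D\phi_0^{-3}\le\Delta\phi_0\le D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon=\liminf\nu_n(\psi)$, and work along a subsequence that attains this limit. By Theorem~\ref{thm:avg}, $\nu_n(\mathcal L\phi)\to0$ for every bounded admissible $\phi$. By Jensen's inequality, $\nu_n(\sqrt\psi)\le\sqrt{\nu_n(\psi)}$.

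\textbf{Step 1 (Bias).} For $r\ge1$, take $\phi(z)=r\arctan(e\cdot z/r)$ with $e$ from~\eqref{eq:V}. Then $|\Delta\phi|\le1/r$. The gradient of $\phi$ is $e$ times a factor in $(0,1]$, and this factor is at least $\frac12$ on the unit ball. We claim that
\[
\mathcal L\phi\ge cK\delta^2-CK\delta(1+\delta)\sqrt\psi-\|\mathcal D\|_\infty/r\qquad\text{on }\R^D.
\]
On a ball of small constant radius this follows from Theorem~\ref{thm:field}(i), (ii) and~\eqref{eq:elem}. Outside that ball it holds because $\psi\ge c$ and $|F|\le CK\delta(1+\delta)$. Integrate against $\nu_n$, let $n\to\infty$, and then let $r\to\infty$. This yields
\begin{equation}\label{eq:bias}
\sqrt\varepsilon\ge\frac{c\,\delta}{1+\delta}.
\end{equation}
If $\delta\ge1$, the first inequality of the theorem follows. Assume from now on that $\delta\le1$.

\textbf{Step 2 (Fluctuations).} Take $\phi=r\arctan(\phi_0/r)$. By~\eqref{eq:elem}, $|\nabla\phi|\le\sqrt\psi$ and $\Delta\phi\ge cD\one_{|z|\le1}-1/r$. Since $\one_{|z|\le1}\ge1-\psi$,
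\[
\mathcal L\phi\ge c\,\frac DN(1-\psi)-CK\delta\big(\psi+\delta\sqrt\psi\big)-\|\mathcal D\|_\infty/r .
\]
Taking the same limits and using~\eqref{eq:bias}, we get
\[
\frac DN(1-\varepsilon)\le CK\delta\big(\varepsilon+\delta\sqrt\varepsilon\big)\le CK\delta\,\varepsilon .
\]
Hence $\varepsilon\ge c\min\{1,D/(NK\delta)\}$. Together with~\eqref{eq:bias}, this proves the first inequality. The second follows from $\max\{\delta^2,x/\delta\}\ge x^{2/3}$ for $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check that $\mathcal D\le C/N$. If $hM\le1$, this follows from $\chi\le M$. If $\beta^2\le K$, then $K\vartheta^2\le1$ and $\vartheta\le2\delta\le\frac18$. The arithmetic--geometric mean inequality gives $Mw_1\le\exp\big(\vartheta(T_1-\frac1M\sum_jT_j)\big)$. Therefore
\[
1+\chi\le\exp\Big(K\ell\big(2\vartheta(1-\tfrac1M)\big)+K(M-1)\ell\big(-\tfrac{2\vartheta}M\big)\Big)\le e^{CK\vartheta^2}\le C .
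\]

By~\eqref{eq:W}, we have $\nabla\phi_0\cdot\nabla\J\ge\eta\psi/\sqrt2$. Theorem~\ref{thm:field}(i), \eqref{eq:elem} and Young's inequality give
\[
\mathcal L\phi_0\le-cK\delta\,\psi+C\|b\|_\infty\sqrt\psi+\frac{CD}N
\le-\frac c2K\delta\,\psi+\frac{C\|b\|^2_\infty}{K\delta}+\frac{CD}N .
\]
Since $\phi_0\ge0$, Theorem~\ref{thm:avg} shows that $\liminf\nu_n(\mathcal L\phi_0)\ge0$. Consequently
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\mathcal E_n\le C\Big(\frac{\|b\|_\infty^2}{(K\delta)^2}+\frac D{NK\delta}\Big).
\end{equation}
Both claims follow from parts (i) and (iii) of Theorem~\ref{thm:field} and the bound $\mathcal E_n\le1$.
\end{proof}

\end{document}
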